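# Random superrelaxation and the rate of convergence of gradient projection beyond the silver exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies how much the gradient projection method can gain from long steps alone. For smooth strongly convex problems with the condition number $\kappa$, the best known bound is $O(\kappa^{0.7864\ldots}\log\varepsilon^{-1})$ steps. It is attained by the silver steplengths, whose exponent is optimal among deterministic steplengths fixed in advance. We construct random steplengths, independent of the iterates, which reduce the mean square error and the mean square projected gradient by the factor $\varepsilon$ in $O(\kappa^{7/9}\log\varepsilon^{-1})$ steps. The result holds in any dimension, for any closed convex feasible set, and for the proximal gradient method. For smooth convex problems that have a solution, the expected error in the cost function after at most $N$ steps is $O(N^{-9/7})$, with $N$ chosen beforehand. For strictly convex bound constrained quadratic programming, we combine these steps with conjugate gradients. If the proportioning parameter is at least $\max\{2,\sqrt\kappa\}$, the resulting algorithm keeps the exponent $7/9$ and almost surely terminates at the solution, even a dual degenerate one. We also prove that, for the worst-case distance to the solution of strongly convex problems, no adaptive choice of nonnegative steplengths is better than the best random one.

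**AMS classification:** Primary 65K05; Secondary 90C20, 90C25

**Key words and phrases:** gradient projection, long steps, random steplengths, bound constraints, rate of convergence, finite termination.

## 1 Introduction

Consider the problem

$$\min_{x\in\Omega} f(x), \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $f$ is a convex function on $\mathbb R^n$ whose gradient $g$ has the Lipschitz constant $L$. If $f$ is strongly convex with the modulus $\mu>0$, we put $\kappa=L/\mu$. Our model case is the bound constrained quadratic programming problem

$$f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x:x\ge\ell\}, \tag{1.2}$$

with $A$ symmetric positive definite and $\ell_i=-\infty$ admitted. We ask how fast the iterations

$$x^{k+1}=P_\Omega\big(x^k-\alpha_kg(x^k)\big) \tag{1.3}$$

can converge when only the steplengths $\alpha_k\ge0$ are at our disposal.

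Projections of this kind expand the active set in the MPRGP algorithm of Dostál and Schöberl [10], which builds on the work of Polyak [17], Calamai and Moré [7], and Dostál [8]. The analysis in [10] gives $O(\kappa\log\varepsilon^{-1})$ iterations for a fixed steplength not exceeding $\|A\|^{-1}$. Dostál, Domorádová, and Sadowská [9] carried the estimate over to superrelaxation, i.e., to the steplengths between $\|A\|^{-1}$ and $2\|A\|^{-1}$. Their experiments favoured the longest steps, while their bound was best at $\|A\|^{-1}$. They attributed the discrepancy to the analysis of one step at a time. This raises the question of what a whole chain of long projected steps can achieve.

For unconstrained quadratic problems, Young's steplengths [19] reduce the factor $\kappa$ to $\sqrt\kappa$, but the argument fails for nonlinear iterations. Grimmer [12] showed that occasional steps longer than $2/L$ improve the constants for general smooth convex functions. Altschuler and Parrilo [1, 2] improved the order. Their silver steplengths need $O(\kappa^{\gamma_s}\log\varepsilon^{-1})$ steps, and give the error $O(N^{-1/\gamma_s})$ without strong convexity, where

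$$\gamma_s=\log_{1+\sqrt2}2=0.7864\ldots,\qquad 1/\gamma_s=1.2715\ldots.$$

The composition rules of Grimmer, Shu, and Wang [13] and of Zhang and Jiang [20] lead to the same exponent. Bok and Altschuler [6] established it for the projected and proximal gradient methods. Recently, Liu and Ye [15] showed that the silver rate is essentially optimal for gradient descent on smooth strongly convex functions when the steplengths form a deterministic sequence fixed in advance. Random steplengths are known to give the factor $\sqrt\kappa$ for separable functions [3], but that analysis rests on the separability.

The main result of this paper is that randomization improves the exponent for all problems (1.1). We replace $\gamma_s$ by

$$7/9=0.7777\ldots.$$

The steplengths do not depend on the iterates, their number is bounded with certainty, and the estimates do not depend on $n$. To our knowledge, no exponent below $\gamma_s$ was known for (1.3) on this class of problems, even for $\Omega=\mathbb R^n$. Methods with momentum [5, 16] have the better exponent $1/2$; our result concerns the power of the steplength itself.

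We take over the recursive pattern "schedule, long step, schedule" from [1, 2, 13, 20]. The new element is a random choice between two continuations. The frequent one takes a step slightly longer than the silver rule admits. The rare one waits a little and then takes a much longer step. Neither satisfies the required estimate by our analysis alone. However, we can test each continuation at a point generated by the other one, and the deficit of each is then covered by a surplus of the other.

We also obtain counterparts of the two remaining results of [9]. The projected gradient, though discontinuous, converges at the new rate. For (1.2), the long steps can be combined with the conjugate gradient method so that the finite termination property holds without strict complementarity. Finally, we show that in the worst case random steplengths are as good as any adaptive rule, including one that knows the whole problem.

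Sections 2 and 3 introduce the notation and the steplengths. The key inequality is in Section 4, and the rates are proved in Sections 5 and 6. Section 7 treats finite termination and Section 8 adaptive steplengths.

## 2 Notations and preliminaries

It costs nothing to work with

$$F=f+\psi,$$

where $\psi$ is a proper closed convex function. Problem (1.1) corresponds to the indicator function of $\Omega$. We assume that $F$ has a minimizer $\widehat x$. The Euclidean norm is denoted by $\|\cdot\|$ and the expectation by $\mathbb E$.

The *step of length* $\alpha>0$ from $x\in\mathbb R^n$ leads to

$$X_\alpha(x)=\arg\min_z\Big\{\psi(z)+\frac1{2\alpha}\|z-x+\alpha g(x)\|^2\Big\}. \tag{2.1}$$

For (1.1), this is $P_\Omega(x-\alpha g(x))$.

Let $\mathcal D$ be the set of points at which $\partial F=g+\partial\psi$ is nonempty. Every step ends in $\mathcal D$, and $\mathcal D=\Omega$ for (1.1). The *projected gradient* $g^P(x)$ at $x\in\mathcal D$ is the element of $\partial F(x)$ with the least norm.

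We shall use the standard inequality [16, Theorem 2.1.5]

$$f(x)-f(y)-g(y)^T(x-y)\ge\frac1{2L}\|g(x)-g(y)\|^2. \tag{2.2}$$

If $f$ is strongly convex, then for $x\in\mathcal D$ also

$$\frac\mu2\|x-\widehat x\|^2\le F(x)-F(\widehat x)\le\frac1{2\mu}\|g^P(x)\|^2. \tag{2.3}$$

For (1.2), we take $L=\|A\|$ and $\mu=\lambda_{\min}(A)$, and we use the notation of [9]. The *active*, *free*, and *binding* sets of $x\in\Omega$ are

$$\mathcal A(x)=\{i:x_i=\ell_i\},\quad \mathcal F(x)=\{i:x_i>\ell_i\},\quad \mathcal B(x)=\{i\in\mathcal A(x):g_i(x)>0\}.$$

The *free gradient* $\varphi(x)$ has the entries $g_i(x)$ on $\mathcal F(x)$, and the *chopped gradient* $\beta(x)$ has the entries $\min\{g_i(x),0\}$ on $\mathcal A(x)$. Their other entries vanish. Then $g^P=\varphi+\beta$.

## 3 Algorithm with random long steps

For every $T>0$ we define a random finite sequence $\Sigma(T)$ of positive steplengths whose sum is $T$. Commas denote concatenation.

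**Algorithm 3.1. Random superrelaxation.**
*(i) If $LT\le1$, then $\Sigma(T)$ consists of the single steplength $T$.*

*(ii) If $LT>1$, then*

$$\Sigma(T)=\begin{cases}\Sigma(0.37\,T),\ \ 0.18\,T,\ \ \Sigma(0.45\,T)&\text{with probability }0.855,\\[2pt] \Sigma(0.37\,T),\ \ \Sigma(0.09\,T),\ \ 0.25\,T,\ \ \Sigma(0.29\,T)&\text{with probability }0.145,\end{cases}$$

*where all random choices are independent.*

*(iii) To run $\Sigma(T)$ from $x$, carry out the steps (2.1) with these lengths from left to right.*

The recursion has finite depth, so $\Sigma(T)$ has finitely many realizations. For strongly convex problems we shall take $T=2/\mu$. The longest step then exceeds the classical limit $2/L$ by a factor of order $\kappa$.

**Lemma 3.2.** *If $LT\ge0.09$, then every realization of $\Sigma(T)$ has at most $14(LT)^{7/9}-1$ steps.*

**Proof:** By comparing the ninth powers, we check that

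$$0.37^{7/9}<0.462,\quad 0.45^{7/9}<0.538,\quad 0.15<0.09^{7/9}<0.154,\quad 0.29^{7/9}<0.384.$$

If $0.09\le LT\le1$, then there is one step and $14(LT)^{7/9}>2$.

If $LT>1$, then we may apply the induction hypothesis to each shorter schedule in (ii). Both alternatives consist of at least two such schedules and one additional step. The statement follows from

$$0.462+0.538=0.462+0.154+0.384=1.\qquad\square$$

## 4 Auxiliary results

For $T>0$, $x\in\mathbb R^n$, and $w\in\mathcal D$, let us define

$$S_T(x,w)=\inf_{z\in\operatorname{dom}F}\Big\{\|x-z\|^2-\|w-z\|^2+2T\big(F(z)-F(w)\big)\Big\} \tag{4.1}$$

and

$$\Delta_T(x,w)=S_T(x,w)-T^2\|g^P(w)\|^2. \tag{4.2}$$

The value $-\infty$ is admitted. An exact proximal point step of length $T$ for $F$ satisfies $\Delta_T\ge0$, which is essentially the basic inequality of Güler [14]. Related conditions define the composable schedules of [13, 20]. Our goal is to show that $\Sigma(T)$ satisfies this inequality in the mean. Since $S_T$ is an infimum, we shall be free to substitute for $z$ any point, even a random one.

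We shall also need a lower estimate of the squared projected gradient. For $t>0$ and $y,z\in\operatorname{dom}F$, put

$$H_t(y,z)=\frac2t\big(F(y)-F(z)\big)-\frac1{t^2}\|y-z\|^2. \tag{4.3}$$

**Lemma 4.1.** *Let $x\in\mathbb R^n$, $y,w\in\mathcal D$, $a>0$, and $0<t\le u$. Then*

$$S_{a+u}(x,w)\ge S_a(x,y)+S_u(y,w)+2a\big(F(y)-F(w)\big), \tag{4.4}$$

$$S_u(y,w)\le u\big(F(y)-F(w)\big), \tag{4.5}$$

$$u^{-2}S_u(y,w)\le H_u(y,w)\le\|g^P(y)\|^2, \tag{4.6}$$

$$H_t\big(y,\ y+\tfrac tu(w-y)\big)\ge H_u(y,w). \tag{4.7}$$

**Proof:** For any fixed $z$, the expressions minimized in (4.1) satisfy (4.4) with equality. Taking the infima gives (4.4).

Substituting $z=y$ and $z=w$ into the definition of $S_u(y,w)$, we get

$$S_u(y,w)\le u^2H_u(y,w),\qquad S_u(y,w)\le\|y-w\|^2.$$

The first inequality is the left part of (4.6), and the average of the two is (4.5).

With $d=(y-w)/u$, the subgradient inequality gives $H_u(y,w)\le2g^P(y)^Td-\|d\|^2\le\|g^P(y)\|^2$. Finally, (4.7) follows from the convexity of $F$ on the segment $[y,w]$. $\square$

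**Lemma 4.2.** *Let $\alpha>0$ and $y=X_\alpha(x)$. If $x\in\mathcal D$, then*

$$S_\alpha(x,y)\ge2\alpha\big(F(x)-F(y)\big)-\alpha^2\|g^P(x)\|^2. \tag{4.8}$$

*If $\alpha\le1/L$, then $\Delta_\alpha(x,y)\ge0$ for any $x\in\mathbb R^n$.*

**Proof:** Put $q(z)=f(x)+g(x)^T(z-x)+\psi(z)$, so that $q\le F$. The point $y$ minimizes the strongly convex function $2\alpha q(z)+\|x-z\|^2$. Hence for any $z$

$$2\alpha F(z)+\|x-z\|^2\ge2\alpha q(y)+\|x-y\|^2+\|y-z\|^2,$$

and so

$$S_\alpha(x,y)\ge\|x-y\|^2-2\alpha\big(F(y)-q(y)\big). \tag{4.9}$$

If $x\in\mathcal D$, then $g^P(x)\in\partial q(x)$, so that $q(y)\ge F(x)+g^P(x)^T(y-x)$. Inserting this into (4.9) and completing the square, we get (4.8).

Now let $\alpha\le1/L$ and $d=g(y)-g(x)$. By (2.2),

$$F(y)-q(y)=f(y)-f(x)-g(x)^T(y-x)\le d^T(y-x)-\frac1{2L}\|d\|^2.$$

Thus (4.9) gives $S_\alpha(x,y)\ge\|x-y+\alpha d\|^2$. The optimality condition for (2.1) shows that $(x-y)/\alpha+d\in\partial F(y)$, so the last expression is at least $\alpha^2\|g^P(y)\|^2$. $\square$

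The next lemma is our main tool. It describes a schedule of length $a$ from $x$ to $y$, followed by a step of length $\alpha$ and a schedule of length $r$ which ends at $w$. The point $z$ need not belong to this trajectory.

**Lemma 4.3.** *Let $a,\alpha,r>0$ and*

$$u=\alpha+r,\qquad T=a+u,\qquad M=T^2/r^2,\qquad m=a+M\alpha.$$

*Let $0<t<u$ and $(M-1)t\le m$. Then for any $x\in\mathbb R^n$, $y,w\in\mathcal D$, and $z\in\operatorname{dom}F$,*

$$\begin{aligned}\Delta_T(x,w)\ \ge\ &S_a(x,y)+M\Delta_r\big(X_\alpha(y),w\big)-M\alpha^2\|g^P(y)\|^2\\ &+mt\,H_t(y,z)-\big(mt+a^2-M\alpha^2\big)H_{u-t}(z,w).\end{aligned} \tag{4.10}$$

**Proof:** We may assume that the right-hand side is finite. Denote

$$y^+=X_\alpha(y),\qquad R=S_u(y,w),\qquad D=F(y)-F(w).$$

By (4.4) and (4.8),

$$R\ge2\alpha D-\alpha^2\|g^P(y)\|^2+S_r(y^+,w).$$

Since $T^2\|g^P(w)\|^2=M\big(S_r(y^+,w)-\Delta_r(y^+,w)\big)$, it follows that

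$$T^2\|g^P(w)\|^2\le M\big(R-2\alpha D+\alpha^2\|g^P(y)\|^2-\Delta_r(y^+,w)\big).$$

We subtract this from $S_T(x,w)\ge S_a(x,y)+R+2aD$ and get

$$\Delta_T(x,w)\ge S_a(x,y)+M\Delta_r(y^+,w)-M\alpha^2\|g^P(y)\|^2+2mD-(M-1)R. \tag{4.11}$$

It remains to estimate $R$ from above. Put

$$v=u-t,\quad p=y-z,\quad q=z-w,\quad D_1=F(y)-F(z),\quad D_2=F(z)-F(w).$$

Testing the infimum $R$ at $z$ and at $w$, and using the Cauchy inequality, we obtain

$$R\le\|p\|^2-\|q\|^2+2uD_2,\qquad R\le\|p+q\|^2\le\frac ut\|p\|^2+\frac uv\|q\|^2. \tag{4.12}$$

We combine these bounds with the weights

$$k_1=\frac{(M-1)u-m}{v}=\frac{Mr-T}{v},\qquad k_2=\frac{m-(M-1)t}{v}.$$

The first weight is positive because $T>r$, and the second is nonnegative by assumption. They satisfy

$$k_1+k_2=M-1,\qquad k_1t+k_2u=m,\qquad k_1v-k_2u=k_1u-m.$$

Therefore

$$(M-1)R\le\frac mt\|p\|^2-\frac{k_1u-m}{v}\|q\|^2+2k_1uD_2.$$

As $D=D_1+D_2$, this can be written in the form

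$$2mD-(M-1)R\ge mt\,H_t(y,z)-v(k_1u-m)\,H_v(z,w). \tag{4.13}$$

Finally, $M(u-\alpha)^2=(a+u)^2$ implies $(M-1)u^2-2mu=a^2-M\alpha^2$, so that

$$v(k_1u-m)=(M-1)u^2-2mu+mt=mt+a^2-M\alpha^2.$$

Substituting (4.13) into (4.11) completes the proof. $\square$

The lemma contains the silver rule. If $\alpha/r=a/T$, then the choice $z=y$ and $t\to0$ gives

$$\Delta_T(x,w)\ge\Delta_a(x,y)+M\Delta_r\big(X_\alpha(y),w\big).$$

For $a=r$ this condition means $T=(1+\sqrt2)a$, which leads to the exponent $\gamma_s$. Both long steps of Algorithm 3.1 exceed this ratio, since $0.18/0.45>0.37$ and $0.25/0.29>0.46$.

## 5 Rate of convergence

We can now show that, in the mean, $\Sigma(T)$ satisfies the same inequality as a proximal point step of length $T$.

**Theorem 5.1.** *Let $f$ be convex with an $L$-Lipschitz gradient, let $T>0$, and let $w$ be obtained by running $\Sigma(T)$ from $x\in\mathbb R^n$. Then*

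$$\mathbb E\,\Delta_T(x,w)\ge0. \tag{5.1}$$

*In particular,*

$$\mathbb E\Big[\|w-\widehat x\|^2+2T\big(F(w)-F(\widehat x)\big)+T^2\|g^P(w)\|^2\Big]\le\|x-\widehat x\|^2. \tag{5.2}$$

**Proof:** The estimate (5.2) follows from (5.1) by taking $z=\widehat x$ in (4.1).

We prove (5.1) by induction on the least integer $k\ge0$ with $LT\le2^k$. The case $k=0$ is Lemma 4.2. Let $LT>1$, and assume that (5.1) holds for all lengths up to $T/2$ and all initial points. Multiplying $F$ by $T$ and dividing all lengths by $T$ changes neither the iterates nor the values (4.1) and (4.2). We may therefore assume $T=1$.

Let us carry out both alternatives of Algorithm 3.1, using four independent schedules:

- $y$ is obtained from $x$ by $\Sigma(0.37)$;
- $w_0$ is obtained from $X_{0.18}(y)$ by $\Sigma(0.45)$;
- $y'$ is obtained from $y$ by $\Sigma(0.09)$;
- $w_1$ is obtained from $X_{0.25}(y')$ by $\Sigma(0.29)$.

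Then

$$\mathbb E\,\Delta_1(x,w)=0.855\ \mathbb E\,\Delta_1(x,w_0)+0.145\ \mathbb E\,\Delta_1(x,w_1). \tag{5.3}$$

Each of the four schedules is independent of its initial point. Conditioning on that point, we see that the corresponding $\Delta$ has a nonnegative mean. Denote

$$G_0=\mathbb E\|g^P(y)\|^2,\qquad G_1=\mathbb E\|g^P(y')\|^2,\qquad G_2=\mathbb E\,H_{0.54}(y',w_0).$$

The induction hypothesis gives

$$\mathbb E\,S_{0.37}(x,y)\ge0.1369\,G_0,\qquad \mathbb E\,S_{0.09}(y,y')\ge0.0081\,G_1. \tag{5.4}$$

By (4.6) and (5.4),

$$G_0\ \ge\ \mathbb E\,H_{0.09}(y,y')\ \ge\ G_1\ \ge\ G_2. \tag{5.5}$$

*The frequent alternative.* We apply Lemma 4.3 to $x,y,w_0$ with

$$a=0.37,\quad\alpha=0.18,\quad r=0.45,\quad t=0.09,\quad z=y'.$$

Here $M=400/81$, $m=0.37+8/9$, and $u-t=0.54$, so that $(M-1)t<0.36<m$. Moreover,

$$M\alpha^2=0.16,\qquad mt=0.1133,\qquad mt+a^2-M\alpha^2=0.0902.$$

Taking the expectation in (4.10) and using (5.4) and (5.5), we get

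$$\begin{aligned}\mathbb E\,\Delta_1(x,w_0)&\ge0.1369\,G_0-0.16\,G_0+0.1133\,G_1-0.0902\,G_2\\ &=-0.0231\,(G_0-G_1)+0.0902\,(G_1-G_2).\end{aligned} \tag{5.6}$$

*The rare alternative.* By (4.4) and (4.5),

$$S_{0.46}(x,y')\ge S_{0.37}(x,y)+\Big(1+\frac{0.74}{0.09}\Big)S_{0.09}(y,y'),$$

so that (5.4) yields

$$\mathbb E\,S_{0.46}(x,y')\ge0.1369\,G_0+0.0747\,G_1=0.1369\,(G_0-G_1)+0.46^2\,G_1. \tag{5.7}$$

Now we apply Lemma 4.3 to $x,y',w_1$ with $a=0.46$, $\alpha=0.25$, and $r=0.29$. In this case $u=0.54$, $M<12$, and $m>3.43$. Put

$$c=M\alpha^2-a^2=\frac{625}{841}-0.2116,\qquad t=\frac cm,\qquad z=y'+\frac{t}{0.54}\,(w_0-y').$$

We have $0<c<0.5316$ and $0<t<0.155$. Thus $t<u$, $(M-1)t<m$, and $z\in\operatorname{dom}F$. By the choice of $t$, the last term of (4.10) vanishes. By (4.7), $H_t(y',z)\ge H_{0.54}(y',w_0)$. Using (5.7), we obtain

$$\begin{aligned}\mathbb E\,\Delta_1(x,w_1)&\ge0.1369\,(G_0-G_1)+a^2G_1-M\alpha^2G_1+c\,G_2\\ &=0.1369\,(G_0-G_1)-c\,(G_1-G_2).\end{aligned} \tag{5.8}$$

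*Averaging.* We substitute (5.6) and (5.8) into (5.3). The coefficient of $G_0-G_1$ is

$$0.145\cdot0.1369-0.855\cdot0.0231=0.0001>0,$$

and that of $G_1-G_2$ is

$$0.855\cdot0.0902-0.145\,c>0.077121-0.077082>0.$$

Both differences are nonnegative by (5.5), which proves (5.1). $\square$

**Corollary 5.2.** *Let $f$ be convex with an $L$-Lipschitz gradient, let $N\ge14$, and let $T=L^{-1}(N/14)^{9/7}$. Then $\Sigma(T)$ has at most $N$ steps, and its result $w$ from $x^0$ satisfies*

$$\mathbb E\,F(w)-F(\widehat x)\le\frac{15\,L\|x^0-\widehat x\|^2}{N^{9/7}}. \tag{5.9}$$

**Proof:** Use Lemma 3.2, (5.2), and $14^{9/7}<30$. $\square$

For a strongly convex $f$, let us call a run of $\Sigma(2/\mu)$ a *cycle*. By Lemma 3.2, a cycle has at most $25\kappa^{7/9}$ steps.

**Theorem 5.3.** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $w^k$ be obtained from $w^0\in\mathcal D$ by $k$ independent cycles. Then*

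$$\mathbb E\|w^k-\widehat x\|^2\le7^{-k}\|w^0-\widehat x\|^2,\qquad \mathbb E\,F(w^k)-F(\widehat x)\le6^{-k}\big(F(w^0)-F(\widehat x)\big). \tag{5.10}$$

*Thus both errors are reduced in the mean by the factor $\varepsilon\in(0,1)$ in at most $25\kappa^{7/9}\lceil\log_6\varepsilon^{-1}\rceil$ steps.*

**Proof:** For any $T>0$ and $x\in\mathcal D$, the estimates (5.2) and (2.3) give

$$\mathbb E\|w-\widehat x\|^2\le\frac{\|x-\widehat x\|^2}{1+\mu T+\mu^2T^2},\qquad \mathbb E\,F(w)-F(\widehat x)\le\frac{F(x)-F(\widehat x)}{\mu T+\mu^2T^2}. \tag{5.11}$$

We put $\mu T=2$ and condition on the initial point of each cycle. $\square$

## 6 Rate of convergence of projected gradient

Stopping criteria are usually based on $g^P$. As pointed out in [9], a small error does not imply a small projected gradient, since an iterate can approach a bound without reaching it. In our analysis the required bound is already a part of (5.2).

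**Theorem 6.1.** *Under the assumptions of Corollary 5.2,*

$$\big(\mathbb E\|g^P(w)\|^2\big)^{1/2}\le\frac{30\,L\|x^0-\widehat x\|}{N^{9/7}}. \tag{6.1}$$

*Under the assumptions of Theorem 5.3,*

$$\mathbb E\|g^P(w^k)\|^2\le4^{-k}\|g^P(w^0)\|^2. \tag{6.2}$$

*In the latter case, for any $\delta\in(0,1)$, with probability at least $1-\delta$*

$$\|g^P(w^k)\|^2\le\delta^{-1}4^{-k}\|g^P(w^0)\|^2\quad\text{for all }k\ge0. \tag{6.3}$$

**Proof:** The estimate (6.1) follows directly from (5.2). In the strongly convex case, (5.2) and (2.3) give, for any $T>0$ and $x\in\mathcal D$,

$$\mathbb E\|g^P(w)\|^2\le(\mu T)^{-2}\|g^P(x)\|^2. \tag{6.4}$$

Hence $4^k\|g^P(w^k)\|^2$ is a nonnegative supermartingale. This proves (6.2), and (6.3) is the maximal inequality for such processes. $\square$

The cycles require $\mu$, while the steplength of MPRGP requires only $\|A\|$. Since the projected gradient can be monitored, we can do without $\mu$ if unsuccessful runs may be discarded.

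**Algorithm 6.2. Halving the projected gradient.**
*Let $x\in\mathcal D$ with $g^P(x)\ne0$ be given. For $j=0,1,2,\dots$, run an independent copy of $\Sigma(2^j/L)$ from $x$. Return the first result $w$ which satisfies*

$$\|g^P(w)\|\le\tfrac12\|g^P(x)\|\qquad\text{and}\qquad F(w)\le F(x).$$

**Theorem 6.3.** *If $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then the expected number of steps of Algorithm 6.2 is at most $250\,\kappa^{7/9}$.*

**Proof:** By (6.4), (5.11), and the Markov inequality, a run of length $T$ is rejected with probability at most $5(\mu T)^{-2}$. Let $j_0$ be defined by $5\kappa\le2^{j_0}<10\kappa$. For $j\ge j_0$ the probability of rejection is at most $1/5$, so the run with the index $j_0+i$ takes place with probability at most $5^{-i}$. Put $\rho=2^{7/9}$. By Lemma 3.2, the expected number of steps does not exceed

$$14\,\rho^{j_0}\Big(\sum_{i\ge0}\rho^{-i}+\sum_{i\ge1}(\rho/5)^i\Big)\le14\cdot6\,\kappa^{7/9}(2.4+0.53)<250\,\kappa^{7/9}.\qquad\square$$

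## 7 Finite termination

In this section we consider the quadratic problem (1.2) and assume exact arithmetic. We keep the three kinds of steps of MPRGP [9, 10], but we carry out the expansion and the proportioning by random long steps.

For $x\in\Omega$ and $\mathcal I\subseteq\mathcal A(x)$, put

$$\Omega_{\mathcal I}=\{y\in\Omega:\ y_i=\ell_i\text{ for }i\in\mathcal I\}.$$

The projected gradient for the minimization of $f$ on $\Omega_{\mathcal I}$ is obtained from $g^P$ by replacing the entries in $\mathcal I$ with zeros. Its norm is therefore at least $\|\varphi\|$.

Given $\delta>0$, we define $\mathrm{SR}(x,\mathcal I,\delta)$ as the result of the following procedure, applied to the problem with the feasible set $\Omega_{\mathcal I}$. Make one step of length $1/L$ from $x$, and then repeat Algorithm 6.2 until the norm of the projected gradient of that problem is at most $\delta$.

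Given $\Gamma>0$, we call $x\in\Omega$ *proportional* if $\|\beta(x)\|\le\Gamma\|\varphi(x)\|$, as in [8].

**Algorithm 7.1. Proportioning with random superrelaxation.**
*Let $x^0\in\Omega$ and $\Gamma\ge2$. Having $x^0,\dots,x^k$, put*

$$\nu_k=\min_{i\le k}\|g^P(x^i)\|,\qquad\delta_k=\nu_k/(2\Gamma^2).$$

*(i) If $g^P(x^k)=0$, stop.*

*(ii) If $x^k$ is proportional, compute the next conjugate gradient iterate $\widetilde x$ for the minimization of $f$ in the variables $\mathcal F(x^k)$. Restart the recurrence unless $x^k$ was generated by a conjugate gradient step.*

- *If $\widetilde x_i>\ell_i$ for all $i\in\mathcal F(x^k)$, set $x^{k+1}=\widetilde x$ (conjugate gradient step).*
- *Otherwise let $x'$ be the last feasible point of the segment from $x^k$ to $\widetilde x$, and set $x^{k+1}=\mathrm{SR}(x',\mathcal A(x'),\delta_k)$ (expansion).*

*(iii) If $x^k$ is not proportional, set $x^{k+1}=\mathrm{SR}(x^k,\emptyset,\delta_k)$ (proportioning).*

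Rule (ii) never removes an index from the active set, and each expansion adds at least one. Following the idea of [9, 10], we show that a large $\Gamma$ excludes proportioning near the solution.

**Lemma 7.2.** *If $x\in\Omega$ and $\mathcal B(\widehat x)\subseteq\mathcal A(x)\subseteq\mathcal A(\widehat x)$, then $\|\beta(x)\|\le\sqrt\kappa\,\|\varphi(x)\|$.*

**Proof:** The vector $d=x-\widehat x$ vanishes on $\mathcal A(x)$. The vector $g(\widehat x)$ is nonnegative and vanishes on $\mathcal F(x)$. Since $g(x)=g(\widehat x)+Ad$, we get

$$\|\beta(x)\|^2\le\|Ad\|^2\le L\,d^TAd,\qquad d^TAd=d^T\varphi(x).$$

Together with $\mu\|d\|^2\le d^TAd$, the last identity gives $d^TAd\le\|\varphi(x)\|^2/\mu$. $\square$

**Theorem 7.3.** *Let Algorithm 7.1 be applied to (1.2) with $\Gamma\ge\max\{2,\sqrt\kappa\}$, and let $\varepsilon\in(0,1)$. The expected total number of conjugate gradient and gradient projection steps needed to reach $\|g^P(x^k)\|\le\varepsilon\|g^P(x^0)\|$ is at most*

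$$C\,\kappa^{7/9}\log(\Gamma/\varepsilon), \tag{7.1}$$

*where $C$ is an absolute constant. With probability one, the algorithm stops at $\widehat x$ after finitely many steps. Strict complementarity is not required.*

**Proof:** By Lemma 4.2 and (4.5), a step of length $1/L$ does not increase $f$. Moreover, the squared norm of the projected gradient after such a step is at most $L$ times the decrease of $f$. The other parts of the algorithm do not increase $f$ either, so (2.3) gives

$$f(x^k)-f(\widehat x)\le\nu_k^2/(2\mu). \tag{7.2}$$

Thus after the first step of a call of SR in iteration $k$, the projected gradient on $\Omega_{\mathcal I}$ has the norm at most $\Gamma\nu_k$. The call needs at most $\lceil\log_2(2\Gamma^3)\rceil$ halvings. By Theorem 6.3, its expected cost, conditioned on the past, is $O(\kappa^{7/9}\log\Gamma)$. In particular, all calls terminate with probability one.

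The result of a call satisfies $\|\varphi(x^{k+1})\|\le\delta_k$. If the call is a proportioning, or if $x^{k+1}$ is proportional, then

$$\nu_{k+1}\le\sqrt{1+\Gamma^2}\,\delta_k\le\nu_k/\Gamma. \tag{7.3}$$

In the remaining case the next iteration is a proportioning. Hence (7.3) holds for at least one of any two consecutive calls. The required precision is therefore reached after at most

$$J=3+2\log\varepsilon^{-1}/\log\Gamma$$

calls, and their expected cost satisfies (7.1).

Next consider a maximal chain of conjugate gradient steps from $x^s$ to $x^{s+j}$ among the iterations made until this precision is reached. Either $s=0$ or $x^s$ is the result of a call, and in both cases

$$\|\varphi(x^s)\|\le\nu_s. \tag{7.4}$$

The principal submatrices of $A$ have the condition number at most $\kappa$. The classical estimate for the conjugate gradient method [11] thus gives

$$\|\varphi(x^{s+i})\|\le2\sqrt\kappa\,e^{-2i/\sqrt\kappa}\,\nu_s,\qquad0\le i\le j.$$

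As $x^{s+j-1}$ is proportional, we get $\nu_{s+j-1}\le4\Gamma^2e^{-2(j-1)/\sqrt\kappa}\nu_s$, i.e.,

$$j\le1+\frac{\sqrt\kappa}{2}\Big(\log(4\Gamma^2)+\log\frac{\nu_s}{\nu_{s+j-1}}\Big).$$

There are at most $J+1$ such chains, and the sum of the last logarithms is at most $\log\varepsilon^{-1}$. The number of conjugate gradient steps is therefore $O(\sqrt\kappa\log(\Gamma/\varepsilon))$. This proves (7.1).

Finally, suppose that all calls terminate but the algorithm does not stop. A chain of conjugate gradient steps has length at most $n$, so there are infinitely many calls. By (7.3) and (7.2), $\nu_k\to0$ and $x^k\to\widehat x$. For all sufficiently large $k$, we then have

$$\mathcal A(x^k)\subseteq\mathcal A(\widehat x)\qquad\text{and}\qquad g_i(x^k)>\nu_k\ \text{ for }i\in\mathcal B(\widehat x).$$

Let $x^s$ be the result of a call with $s$ in this range. Then (7.4) implies $\mathcal B(\widehat x)\subseteq\mathcal A(x^s)$. By Lemma 7.2 and induction, all $x^k$ with $k\ge s$ are proportional and their active sets do not decrease. All later calls are thus expansions. There can be at most $n$ of them, which is a contradiction. $\square$

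## 8 Random and adaptive steplengths

In practice, the steplengths are often computed from the iterates, e.g., by a line search or by the rule of Barzilai and Borwein [4]. We show that such rules have no advantage over randomization in the worst case. The proof is a minimax argument in the spirit of Yao [18], combined with the observation that a mixture of problems is again a single problem.

Let us fix $0<\mu<L$ and $N\ge1$. Let $\mathcal P$ be either the class of problems (1.1) with these constants, or the class of problems (1.2) with the spectrum in $[\mu,L]$. All dimensions are admitted, and each problem is equipped with a feasible initial point $x^0\ne\widehat x$. For $P\in\mathcal P$ and $\boldsymbol\alpha\in[0,\infty)^N$, let $x^N$ be generated by (1.3), and put

$$e_P(\boldsymbol\alpha)=\frac{\|x^N-\widehat x\|^2}{\|x^0-\widehat x\|^2},\qquad V=\sup_{P\in\mathcal P}\ \inf_{\boldsymbol\alpha}\ e_P(\boldsymbol\alpha).$$

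No rule for choosing $N$ nonnegative steplengths can guarantee an error below $V$, even if it knows $P$ completely.

**Theorem 8.1.** *There is a probability measure $\pi$ on $[0,\infty)^N$ such that*

$$\int e_P\,d\pi\le V\qquad\text{for every }P\in\mathcal P.$$

**Proof:** Replacing $f$, $\Omega$, and $x^0$ by $c^2f(\cdot/c)$, $c\Omega$, and $cx^0$ with $c>0$ multiplies all iterates by $c$. Thus we can prescribe $\|x^0-\widehat x\|$ without changing $e_P$. The class $\mathcal P$ is also closed under direct sums, on which (1.3) acts blockwise. It follows that any convex combination of the functions $e_P$ is again such a function.

For $\eta>0$, let $K(P,\eta)$ be the set of probability measures with $\int e_P\,d\pi\le V+\eta$. This set is weakly closed, as $e_P$ is continuous and nonnegative.

We claim that any finitely many sets $K(P_i,\eta)$, $i=1,\dots,k$, have a common element. If not, then the convex hull of the vectors $(e_{P_1}(\boldsymbol\alpha),\dots,e_{P_k}(\boldsymbol\alpha))$ is disjoint from $(-\infty,V+\eta)^k$. A separating hyperplane gives weights $\omega_i\ge0$ with the sum one such that

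$$\sum_i\omega_ie_{P_i}(\boldsymbol\alpha)\ge V+\eta\quad\text{for all }\boldsymbol\alpha.$$

The left-hand side equals $e_P$ for some $P\in\mathcal P$, which contradicts the definition of $V$.

Now let $P_0$ be the unconstrained quadratic problem with $b=0$, $x^0=(1,\dots,1)^T$, and a diagonal matrix with $N+1$ distinct eigenvalues in $[\mu,L]$. A bound on $e_{P_0}$ bounds the polynomial $\prod_j(1-\alpha_j\lambda)$ at $N+1$ points. It therefore bounds all its coefficients, including $\sum_j\alpha_j$. Hence the sublevel sets of $e_{P_0}$ are compact, and $K(P_0,1)$ is weakly compact by the Markov inequality and the Prokhorov theorem.

By the finite intersection property, all the sets $K(P,\eta)$ have a common element $\pi$. $\square$

## 9 Comments and conclusions

Long random steps improve the dependence of gradient projection on the condition number from the silver exponent to $7/9$. The same exponent holds for the iterates, the cost function, and the projected gradient. For bound constrained quadratic problems it is compatible with conjugate gradient steps and finite termination. Together with the lower bound of [15], which is not used in our proofs, the result shows that for smooth strongly convex problems random steplengths outperform deterministic predetermined ones by a power of $\kappa$.

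The gain is asymptotic. With the constants given here, our bounds improve on the silver bounds only for extremely large $\kappa$ or $N$, and we report no numerical experiments. The estimates refer to the ends of the schedules, and the cost function may increase in between.

We have not determined the optimal exponent. By Theorem 8.1, it is the same for random steplengths as for steplengths chosen with full knowledge of the problem. It is at least $1/2$ by the classical lower bound for quadratic functions [16], and at most $7/9$ by Theorem 5.3. Whether long projected steps alone can reach the exponent $1/2$ of the conjugate gradient method remains open.
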